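# A DIRECT ELLIPSOID ESTIMATE FOR THE NUMBER OF INTEGER SOLUTIONS OF A TOTALLY UNIMODULAR LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

For a bounded system $Ax=b$, $0\le x\le u$, with integer data and a totally unimodular matrix of $m$ rows, one convex minimisation and one determinant give the number of integer solutions to within a factor $10^m$. The factor does not depend on $b$, on $u$ or on the number of variables. This covers all contingency tables and all bounded integer flow problems. It yields a deterministic polynomial algorithm, and a Brunn–Minkowski inequality for the counts, each with the same factor.

## 0. Introduction

Wu and Wu [**15**] analyse the ellipsoid method by means of two facts about the feasible region of a linear program. One ellipsoid gives its volume up to a factor $n-1$ per dimension, and the Brunn–Minkowski inequality controls the volume when a constraint moves. Neither fact counts integer solutions. In this note we prove lattice counterparts of both for totally unimodular matrices, the class for which linear programming solves the integer problem.

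For volumes, Barvinok and Rudelson [**6**] showed that a formula evaluated at the analytic centre loses only an absolute constant per equation. For integer points, the corresponding formula is the maximum entropy Gaussian approximation of Barvinok and Hartigan [**4**]. It has been justified under regularity conditions, such as tame margins for contingency tables [**5**].

Without such conditions, Barvinok [**3**] estimated the number of $r\times s$ tables with total sum $T$ to within $T^{O(r+s)}$. Better lower bounds are due to Gurvits [**11**] for binary tables and to Brändén, Leake and Pak [**8**] in general; see [**12**] for flows. In all these bounds the loss per equation grows with the margins.

We prove that the Gaussian formula, with $I/12$ added to the covariance matrix, loses only an absolute constant per equation on every bounded totally unimodular system. To our knowledge this is new even for contingency tables.

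Several ingredients are borrowed.

- The induction on squared counts in Lemma 1 follows an argument of Csikvári and Imolay [**9**] for Eulerian orientations.
- We recall an announcement by Leake and Mohammadi Yekta of log-concavity along lines, and of capacity bounds, for totally unimodular systems. We have not been able to consult it, and claim no priority for Lemmas 1 and 2.
- The infimum in Lemma 5 is a capacity in the sense of [**11**]. Passing to the sum of two copies is familiar from [**13**].
- Lemma 6 adapts the case distinction of [**6**], with an entropy estimate as in [**1**].

The main new step is the doubling inequality of Lemma 5, whose losses have a convergent sum.

## 1. The Counting Problem and Its Equivalence

A sequence $w:\mathbb Z\to[0,\infty)$ is *log-concave* if its support is an interval and $w(k)^2\ge w(k-1)w(k+1)$ for all $k$. An integer random variable is log-concave if its law is. A matrix is *totally unimodular* if all its minors are $0$ or $\pm1$. We use the Hoffman–Kruskal theorem [**14**, Chapter 19] in the following form.

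(HK) *If $A$ is totally unimodular and $c,l,h$ are integer vectors, then $\{x\mid Ax=c,\ l\le x\le h\}$ is the convex hull of its integer points.*

Let $A$ be an $m\times n$ matrix with columns $a_1,\dots,a_n$. The problem is to estimate

$$(C)\qquad N(b)=\sum_{x\in R(b)\cap\mathbb Z^n}\ \prod_{j=1}^n w_j(x_j),\qquad R(b)=\{x\mid Ax=b,\ 0\le x\le u\}.$$

Unit weights give the number of integer solutions. The weights $w_j(k)=e^{-c_jk}$ account for a linear objective.

ASSUMPTIONS.

(A1) $A$ is totally unimodular, $b\in\mathbb Z^m$ and $u_j\in\{1,2,\dots,\infty\}$.

(A2) $w_j$ is log-concave, with support $\{k\in\mathbb Z\mid 0\le k\le u_j\}$.

(A3) $R(b)$ is bounded.

(A4) $\operatorname{rank}A=m$, and $R(b)$ contains a point $x^\circ$ with $0<x^\circ_j<u_j$ for all $j$.

When $R(b)\neq\emptyset$, (A4) is only a normalisation. It holds after we eliminate the variables that stay at a bound throughout $R(b)$ and delete dependent rows.

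Put

$$\Lambda_j(t)=\ln\sum_k w_j(k)e^{kt},\qquad \Lambda(y)=\sum_{j}\Lambda_j(a_j^Ty)-b^Ty .$$

By log-concavity, $\Lambda_j$ is finite exactly on an open interval $(-\infty,\beta_j)$, and it tends to $\infty$ at $\beta_j$. If $u_j$ is finite, then $\beta_j=\infty$.

By (A3) and Gordan's theorem, some $y$ has $a_j^Ty<0$ whenever $u_j=\infty$. So $\Lambda$ is finite at a large multiple of this $y$. Moreover

$$\Lambda(y)=\sum_j\big(\Lambda_j(a_j^Ty)-x_j^\circ\,a_j^Ty\big),\tag{1}$$

and $\Lambda_j(t)-x_j^\circ t\to\infty$ as $|t|\to\infty$. Hence the strictly convex function $\Lambda$ has a unique minimiser $y^*$, and $\nabla\Lambda(y^*)=0$.

Let $X_1,\dots,X_n$ be independent, with $\Pr(X_j=k)$ proportional to $w_j(k)\exp(k\,a_j^Ty^*)$. These variables are log-concave, and $\nabla\Lambda(y^*)=0$ says that $A\,\mathbb EX=b$. Summing their joint law over $Ax=c$ gives

$$N(c)=\exp\big(\Lambda(y^*)-(c-b)^Ty^*\big)\Pr(AX=c)\qquad(c\in\mathbb Z^m).\tag{2}$$

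So, as in [**4**], problem $(C)$ is equivalent to estimating the probability that $AX$ equals its mean.

## 2. Direct Ellipsoid Estimate for Problem (C)

Below, $I$ is the $m\times m$ identity matrix.

ALGORITHM.

Step 1. Find the minimiser $y^*$ of $\Lambda$.

Step 2. Set $v_j=\Lambda_j''(a_j^Ty^*)=\operatorname{Var}X_j$ and
$$Q=A\operatorname{diag}(v_1,\dots,v_n)A^T+\tfrac1{12}I.\tag{3}$$

Step 3. Return $\mathcal E=e^{\Lambda(y^*)}/\sqrt{\det Q}$.

The denominator is the volume of the ellipsoid $\{c\mid (c-b)^TQ^{-1}(c-b)\le1\}$ relative to the unit ball.

For unit weights and no upper bounds, the $X_j$ are geometric. If $z_j=\mathbb EX_j$, then

$$v_j=z_j(1+z_j),\qquad e^{\Lambda(y^*)}=\prod_j (1+z_j)^{1+z_j}z_j^{-z_j}.$$

## 3. Main Theorem and Lemmas

**MAIN THEOREM.** *Under* (A1)–(A4),

$$(4\pi e)^{-m/2}\,\mathcal E\ \le\ N(b)\ \le\ \left(e+\tfrac1{12}\right)^{m/2}\mathcal E.\tag{4}$$

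*More generally, let $A$ be any totally unimodular $m\times n$ matrix. Let $X_1,\dots,X_n$ be independent log-concave integer variables with means $z_j$ and variances $v_j$, and define $Q$ by* (3). *Then*

$$\Pr(AX=c)\le \left(e+\tfrac1{12}\right)^{m/2}(\det Q)^{-1/2}\qquad\text{for every }c\in\mathbb Z^m.\tag{5}$$

*If $b=Az$ is an integer vector, then also*

$$\Pr(AX=b)\ge(4\pi e)^{-m/2}(\det Q)^{-1/2}.\tag{6}$$

The ratio of the two bounds in (4) is at most $9.8^m$. The proof rests on six lemmas, in which all weights and random variables have finite support.

**LEMMA 1.** *Let $A$ be totally unimodular, and let $s\in\mathbb Z^n$ and $b\in\mathbb Z^m$ satisfy $As=2b$. Let $\omega_j$ be log-concave sequences with $\omega_j(k)=\omega_j(s_j-k)$. Then $\sum_{Ax=c}\prod_j\omega_j(x_j)$ is largest at $c=b$.*

PROOF: Each $\omega_j$ is a nonnegative combination of indicators of integer intervals centred at $s_j/2$. For a box $K=[l,h]$ with integer corners, let $N_K(c)$ count the integer $x\in K$ with $Ax=c$. It is enough to show that

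$$N_K(c)\le N_K(b)\quad\text{whenever } l\le h\text{ and }A(l+h)=2b.$$

We use induction on $\sum_j(h_j-l_j)$.

Classify the ordered pairs of distinct integer solutions of $Ax=c$ in $K$ by their difference $d$. This gives

$$N_K(c)^2-N_K(c)=\sum_{d\ne0,\ Ad=0}N_{K\cap(K-d)}(c).$$

A nonempty box $K\cap(K-d)$ in this sum is strictly smaller than $K$. Its lower and upper corners add up to $l+h-d$, and $A(l+h-d)=2b$. The induction hypothesis therefore gives

$$N_K(c)^2-N_K(c)\le N_K(b)^2-N_K(b).$$

If $K$ is a single point, both sides vanish.

The centre of $K$ solves $Ax=b$, so $N_K(b)\ge1$ by (HK). Since $t^2-t$ is strictly increasing for $t\ge1$, the claim follows. $\square$

**LEMMA 2.** *Let $A$ be totally unimodular, let the $w_j$ be log-concave, and put $f(c)=\sum_{Ax=c}\prod_jw_j(x_j)$. Then $k\mapsto f(b+kc)$ is log-concave for all $b,c\in\mathbb Z^m$.*

PROOF: Classifying pairs of solutions by their sum $s$, we have

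$$f(b+c)f(b-c)=\sum_{As=2b}\ \sum_{Ax=b+c}\ \prod_j w_j(x_j)\,w_j(s_j-x_j).$$

By Lemma 1, no inner sum decreases when $c$ is replaced by $0$. Hence $f(b+c)f(b-c)\le f(b)^2$ for all integer $b,c$. The support of $k\mapsto f(b+kc)$ is an interval by convexity and (HK). $\square$

The case $A=(1\ \ \pm1)$ is the familiar fact that sums and differences of independent log-concave variables are log-concave.

**LEMMA 3.** *Let $p$ be a law on $\mathbb Z$ and let $\rho$ be log-concave. If $\rho p$ is a law with the same mean as $p$, then its variance is at most that of $p$.*

PROOF: Let $k_1$ and $k_2$ be the least and greatest points of the support of $p$ at which $\rho\ge1$. Since $\rho$ is unimodal,

$$(k-k_1)(k-k_2)(\rho(k)-1)\,p(k)\le0\quad\text{for all }k.$$

On summing over $k$, the constant and linear terms cancel. What remains is $\sum k^2\rho(k)p(k)\le\sum k^2p(k)$. $\square$

**LEMMA 4.** *Write $M(Y)=\max_c\Pr(Y=c)$.*

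(a) *If $Y\in\mathbb Z^m$ has covariance matrix $\Sigma$, then $M(Y)\ge(2\pi e)^{-m/2}\det(\Sigma+I/12)^{-1/2}$.*

(b) *If $Y\in\mathbb Z$ is log-concave, then $M(Y)^2\operatorname{Var}Y\le1$. If it is also symmetric, then $M(Y)^2\operatorname{Var}Y\le\frac12$.*

PROOF: (a) This is standard. Add to $Y$ an independent vector uniform on the unit cube. The sum has density at most $M(Y)$, so its entropy is at least $-\ln M(Y)$. Its covariance is $\Sigma+I/12$, and the Gaussian has the greatest entropy for a given covariance.

(b) By [**7**, Theorem 1.1], $M(Y)\le2(1+4\operatorname{Var}Y)^{-1/2}$, and $M(Y)\le(1+2\operatorname{Var}Y)^{-1/2}$ in the symmetric case. $\square$

**LEMMA 5.** *Let $A$, $X$, $z$ and $Q$ be as in the second part of the Main Theorem. Suppose that $b=Az$ is integral and no $X_j$ is constant. Let $p_\alpha$ be the law of a sum of $\alpha$ independent copies of $X$, and put*

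$$Z_\alpha=\inf_{\theta\in\mathbb R^n}\ \sum_{Ax=\alpha b}p_\alpha(x)\,e^{\theta^T(x-\alpha z)}.$$

(a) *For every integer $\alpha\ge1$,*
$$Z_\alpha^2\ge(2\pi e\alpha)^{-m/2}(\det Q)^{-1/2}\,Z_{2\alpha}.$$

(b) *There is $\gamma>0$, depending on $X$, such that $Z_\alpha\ge\gamma\alpha^{-n/2}$ for all large $\alpha$.*

PROOF: (a) The law $p_\alpha$ is a product of log-concave laws $p_{\alpha,j}$. The support of $p_{2\alpha}$ consists of the integer points of a box that has $2\alpha z$ in its interior. By (HK), $2\alpha z$ therefore lies in the relative interior of the convex hull of

$$\{s\mid p_{2\alpha}(s)>0,\ As=2\alpha b\}.$$

So the infimum defining $Z_{2\alpha}$ is attained, say at $\eta$. On this set,

$$\nu(s)=Z_{2\alpha}^{-1}\,p_{2\alpha}(s)\,e^{\eta^T(s-2\alpha z)}$$

is a probability law. Stationarity at $\eta$ shows that its mean is $2\alpha z$.

Let $(Y,Y')$ have joint law proportional to

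$$p_\alpha(x)\,p_\alpha(x')\,e^{\eta^T(x+x')}\,\mathbf 1\{Ax+Ax'=2\alpha b\}.$$

Then $S=Y+Y'$ has law $\nu$. Given $S=s$, the vector $Y$ has law $p_\alpha(x)p_\alpha(s-x)/p_{2\alpha}(s)$, so its coordinates are conditionally independent. Put

$$g(s)=\Pr(AY=\alpha b\mid S=s),\qquad W(s)=\operatorname{diag}\big(\operatorname{Var}(Y_j\mid S=s)\big).$$

For every $\theta$, Jensen's inequality and $\mathbb ES=2\alpha z$ give

$$\Big(\sum_{Ax=\alpha b}p_\alpha(x)e^{\theta^T(x-\alpha z)}\Big)^2
=Z_{2\alpha}\,\mathbb E\big[e^{(\theta-\eta)^T(S-2\alpha z)}g(S)\big]
\ge Z_{2\alpha}\,e^{\mathbb E\ln g(S)}.\tag{7}$$

By Lemma 1, $\alpha b$ is a most probable value of $AY$ given $S=s$. Hence Lemma 4(a) gives

$$\ln g(s)\ge-\tfrac m2\ln(2\pi e)-\tfrac12\ln\det\big(AW(s)A^T+\tfrac1{12}I\big).\tag{8}$$

It remains to bound $\mathbb EW(S)$. The law of $Y_j$ is $p_{\alpha,j}(k)\rho(k)$, where

$$\rho(k)=\text{const}\cdot e^{\eta_jk}f(2\alpha b-ka_j).$$

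Here $f$ is the weighted count of the other $2n-1$ coordinates of $(Y,Y')$. Their weights are log-concave. Their matrix is $(A\ \ A)$ with one column deleted, which is totally unimodular. So $\rho$ is log-concave by Lemma 2.

By the symmetry between $Y$ and $Y'$, we have $\mathbb EY_j=\alpha z_j$, which is also the mean of $p_{\alpha,j}$. Lemma 3 now gives

$$\mathbb E\operatorname{Var}(Y_j\mid S)\le\operatorname{Var}Y_j\le\alpha v_j.$$

Since $\ln\det$ is concave and monotone,

$$\mathbb E\ln\det\big(AW(S)A^T+\tfrac1{12}I\big)\le\ln\det(\alpha Q).$$

Combining this with (7) and (8), and taking the infimum over $\theta$, proves (a).

(b) By (HK), $\alpha z$ is the mean of a law $\mu$ on the integer points $x$ satisfying

$$Ax=\alpha b,\qquad \lfloor\alpha z_j\rfloor\le x_j\le\lceil\alpha z_j\rceil.$$

Each $X_j$ takes two consecutive values with positive probability. The one-dimensional local limit theorem therefore gives $p_\alpha(x)\ge\gamma\alpha^{-n/2}$ at all these points when $\alpha$ is large. So for every $\theta$, the sum defining $Z_\alpha$ is at least

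$$\gamma\alpha^{-n/2}\sum_x\mu(x)e^{\theta^T(x-\alpha z)}\ge\gamma\alpha^{-n/2}.\qquad\square$$

**LEMMA 6.** *Let $A$ be any integer matrix, and let the $X_j$ be independent and log-concave with variances $v_j$. Put*

$$F(A)=\sum_J\prod_{j\in J}\frac{v_j}{e},$$

*where $J$ runs over the index sets of linearly independent columns, including $\emptyset$. Then $M(AX)^2\le1/F(A)$.*

PROOF: We use induction on the rank of $A$. For rank zero, $F(A)=1$. In general, let

$$\mu(J)=F(A)^{-1}\prod_{j\in J}(v_j/e),\qquad q_j=\sum_{J\ni j}\mu(J).$$

*Case 1: some $q_j>\frac12$.* Choose an integer matrix $T$ whose kernel is the line through $a_j$. Then $TA$ has smaller rank, and its $j$th column is zero. Its independent sets are the sets $J\not\ni j$ for which $J\cup\{j\}$ is independent in $A$. Hence

$$q_jF(A)=(v_j/e)F(TA),\qquad\text{and so}\qquad F(A)\le v_jF(TA).$$

The event $AX=c$ requires $TAX=Tc$, which does not involve $X_j$. Given the other variables, it also allows at most one value of $X_j$. By Lemma 4(b) and induction,

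$$M(AX)^2\le M(X_j)^2M(TAX)^2\le\frac1{v_jF(TA)}\le\frac1{F(A)}.$$

*Case 2: all $q_j\le\frac12$.* Let $\varphi_j$ be the characteristic function of $X_j$. Integrals below are over tori with Haar probability measure. Sums and products over $j$ are restricted to $q_j>0$. Fourier inversion and $|\varphi_j|\le1$ give

$$M(AX)\le\int\prod_j|\varphi_j(a_j^T\theta)|\,d\theta
=\int\prod_{J:\,\mu(J)>0}\Big(\prod_{j\in J}|\varphi_j(a_j^T\theta)|^{1/q_j}\Big)^{\mu(J)}d\theta.$$

For independent $J$, the map $\theta\mapsto(a_j^T\theta)_{j\in J}$ is a surjective homomorphism of tori, so it preserves Haar measure. Hölder's inequality therefore gives

$$M(AX)\le\prod_j\Big(\int|\varphi_j|^{1/q_j}\Big)^{q_j}.$$

Fix $j$ and put $k=\lfloor1/(2q_j)\rfloor$, so that $k\ge1/(4q_j)$. Let $D$ be the difference of two independent sums of $k$ copies of $X_j$. It is symmetric and log-concave, with variance $2kv_j$. By Lemma 4(b),

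$$\int|\varphi_j|^{1/q_j}\le\int|\varphi_j|^{2k}=\Pr(D=0)\le(4kv_j)^{-1/2}\le(q_j/v_j)^{1/2}.$$

Thus

$$M(AX)^2\le\prod_j(q_j/v_j)^{q_j}.\tag{9}$$

By subadditivity and $-(1-q)\ln(1-q)\le q$, the entropy of $\mu$ satisfies $H(\mu)\le\sum_j\big(q_j\ln(1/q_j)+q_j\big)$. Therefore

$$\ln F(A)=H(\mu)+\sum_jq_j\ln(v_j/e)\le\sum_jq_j\ln(v_j/q_j).$$

Together with (9), this finishes the induction. $\square$

PROOF OF THE MAIN THEOREM: By (2), it suffices to prove (5) and (6).

We first reduce to finite supports. Suppose that $X_j$ has infinite support. Being log-concave, it has exponentially decaying tails. Restrict its law to $[-L,L]$, multiply by $e^{tk}$ and normalise. For $t$ near $0$, the resulting mean converges as $L\to\infty$ to a strictly increasing function of $t$, whose value at $0$ is $z_j$. So for large $L$ we can choose $t_L\to0$ making the mean exactly $z_j$. The new laws are log-concave. They converge in total variation, and their variances converge to $v_j$. Both inequalities pass to this limit.

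To prove (5), expand $\det Q$ in principal minors and use the Cauchy–Binet formula. Let $A_{G,J}$ be the submatrix with row set $G$ and column set $J$. Its determinant is $0$ or $\pm1$, and it vanishes unless $J$ is independent. Hence

$$\begin{aligned}\det Q&=\sum_{G}12^{|G|-m}\sum_{|J|=|G|}\det(A_{G,J})^2\prod_{j\in J}v_j\\
&\le\sum_G12^{|G|-m}e^{|G|}F(A)=\left(e+\tfrac1{12}\right)^mF(A).\end{aligned}$$

Now (5) follows from Lemma 6.

To prove (6), move the constant variables to the right-hand side. This does not change $Q$, and if no variable remains the claim is immediate. Put $\kappa=(2\pi e)^{-m/2}(\det Q)^{-1/2}$. Applying Lemma 5(a) with $\alpha=1,2,4,\dots,2^{k-1}$, we obtain

$$\ln Z_1\ge2^{-k}\ln Z_{2^k}+\sum_{i=0}^{k-1}2^{-i-1}\Big(\ln\kappa-\frac{mi}2\ln2\Big).$$

By Lemma 5(b), the first term has nonnegative lower limit as $k\to\infty$. Also

$$\sum_{i\ge0}2^{-i-1}=\sum_{i\ge0}i\,2^{-i-1}=1.$$

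Hence $Z_1\ge2^{-m/2}\kappa$. Taking $\theta=0$ in the definition of $Z_1$ gives $\Pr(AX=b)\ge Z_1$, and (6) follows. $\square$

## 4. Consequences

**COROLLARY 1.** *Assume* (A1) *and* (A3), *with unit weights and with $b$ and $u$ written in binary. A deterministic polynomial algorithm finds a number $\hat N$ with*

$$\hat N\le N(b)\le10^m\hat N.$$

*In particular, the factor is at most $10^{r+s-1}$ for $r\times s$ contingency tables with arbitrary margins, cell bounds and forbidden cells. It is at most $10^{k-1}$ for the integer points of a bounded flow polytope on $k$ vertices.*

PROOF: By linear programming we detect whether $R(b)$ is empty, and otherwise arrange (A4). We also replace each infinite $u_j$ by a finite bound exceeding $\max_{R(b)}x_j$. If no equation remains, the count is explicit. Let $U=\max_ju_j$. By (4), it is enough to compute $\mathcal E$ to within a factor $1.005$.

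By (HK), for each $j$ there is an integer solution with $x_j\ge1$, and one with $x_j\le u_j-1$. Take $x^\circ$ in (1) to be the average of these $2n$ points. Since $\Lambda_j(t)\ge\max(0,u_jt)$, we get

$$\Lambda(y)\ge\|A^Ty\|_1/(2n).$$

Also $\Lambda(0)\le n\ln(U+1)$. So $\Lambda(y)\le\Lambda(0)+1$ implies

$$\|y\|_\infty\le\|A^Ty\|_1\le L:=2n\big(n\ln(U+1)+1\big).$$

The first inequality holds because the inverse of a basis of $A$ has entries $0,\pm1$.

Each $\Lambda_j$ is the logarithm of a finite geometric series, and can be evaluated to any precision in polynomial time. The ellipsoid method [**10**, Section 4.3] therefore finds $y$ with $\Lambda(y)\le\Lambda(y^*)+\delta$ in time polynomial in the input length and $\ln(1/\delta)$.

For $|t|\le L$ we have

$$\Lambda_j''(t)\ge e^{-L}(U+1)^{-2},\qquad|\Lambda_j'''(t)|\le U\Lambda_j''(t).$$

The first bound holds because a variance is at least the product of the probabilities of the mode and a neighbour. The second holds because the variable has range at most $U$.

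Take $\delta=\frac12e^{-L}(U+1)^{-2}(1000mU)^{-2}$, so that $\ln(1/\delta)$ is polynomially bounded. The first bound gives $|a_j^T(y-y^*)|\le1/(1000mU)$ for every $j$. By the second, using $y$ in Step 2 changes $\det Q$ by a factor at most $e^{1/1000}$. This is the required accuracy.

The last two assertions hold because incidence matrices of bipartite graphs and of directed graphs are totally unimodular and have a redundant row. $\square$

Barvinok [**2**] asked whether the number of contingency tables is a log-concave function of the margins. The approximate inequalities in [**2, 3**] lose factors that depend on the margins. We do not settle the exact question, but we remove this dependence.

**COROLLARY 2.** *Assume* (A1)–(A3). *If $b=\sum_i\lambda_ib_i$ is a convex combination of integer vectors, with all $\lambda_i>0$, then*

$$N(b)\ge10^{-m}\prod_iN(b_i)^{\lambda_i}.$$

PROOF: We may suppose that all $R(b_i)$ are nonempty. Since $\sum_i\lambda_iR(b_i)\subset R(b)$, a variable that stays at a bound on $R(b)$ stays at the same bound on every $R(b_i)$. So we may arrange (A4). By (2), (5) and (6),

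$$\prod_iN(b_i)^{\lambda_i}=e^{\Lambda(y^*)}\prod_i\Pr(AX=b_i)^{\lambda_i}\le10^me^{\Lambda(y^*)}\Pr(AX=b)=10^mN(b).\qquad\square$$

REMARKS.

(1) The constants in (4) are not claimed to be optimal, but an exponential gap between them is necessary. For the system $x_1=1$ with $u_1=2$ and unit weights, $N/\mathcal E=\sqrt{1/12}$. For $x_1+x_2=1$ with $u_1=u_2=1$, it is $\sqrt{7/48}$. Taking $m$ disjoint copies of each gives ratios that differ by $(\sqrt7/2)^m$.

(2) Up to row operations, total unimodularity is necessary for (6). Suppose that an integer matrix $A$ of rank $m$ has a basis $B$ with $|\det B|>1$. Choose an integer $b$ for which $B^{-1}b$ is not integral. Let the nonbasic $X_j$ be zero, and let the basic ones be independent random roundings of $B^{-1}b$ with that mean. Then $A\,\mathbb EX=b$ but $\Pr(AX=b)=0$. On the other hand, if every basis has determinant $\pm1$, then $B^{-1}A$ is totally unimodular and the theorem applies to it.

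## References

[1] N. Anari, S. Oveis Gharan and C. Vinzant, 'Log-concave polynomials, I: entropy and a deterministic approximation algorithm for counting bases of matroids', *Duke Math. J.* **170** (2021), 3459–3504.

[2] A. Barvinok, 'Brunn–Minkowski inequalities for contingency tables and integer flows', *Adv. Math.* **211** (2007), 105–122.

[3] A. Barvinok, 'Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes', *Int. Math. Res. Not.* (2009), 348–385.

[4] A. Barvinok and J.A. Hartigan, 'Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes', *Adv. in Appl. Math.* **45** (2010), 252–289.

[5] A. Barvinok and J.A. Hartigan, 'An asymptotic formula for the number of non-negative integer matrices with prescribed row and column sums', *Trans. Amer. Math. Soc.* **364** (2012), 4323–4368.

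[6] A. Barvinok and M. Rudelson, 'A quick estimate for the volume of a polyhedron', arXiv:2112.06322.

[7] S.G. Bobkov, A. Marsiglietti and J. Melbourne, 'Concentration functions and entropy bounds for discrete log-concave distributions', *Combin. Probab. Comput.* **31** (2022), 54–72.

[8] P. Brändén, J. Leake and I. Pak, 'Lower bounds for contingency tables via Lorentzian polynomials', arXiv:2008.05907.

[9] P. Csikvári and A. Imolay, 'Covers, orientations and factors', *Electron. J. Combin.* **27** (2020).

[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric algorithms and combinatorial optimization* (Springer-Verlag, Berlin, 1988).

[11] L. Gurvits, 'Boolean matrices with prescribed row/column sums and stable homogeneous polynomials: combinatorial and algorithmic applications', *Inform. and Comput.* **240** (2015), 42–55.

[12] J. Leake and A.H. Morales, 'Capacity bounds on integral flows and the Kostant partition function', arXiv:2406.07838.

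[13] E.H. Lieb, 'Gaussian kernels have only Gaussian maximizers', *Invent. Math.* **102** (1990), 179–208.

[14] A. Schrijver, *Theory of linear and integer programming* (Wiley, Chichester, 1986).

[15] S. Wu and F. Wu, 'A direct ellipsoid method for linear programming', *Bull. Austral. Math. Soc.* **47** (1993), 73–78.
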